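# Sharp Rates for Misspecified Spectral Algorithms under Heavy-Tailed Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the convergence rates of importance-weighted spectral algorithms when the density ratio has a single finite moment, of any order $q>0$, and the regression function may lie outside the reproducing kernel Hilbert space. Above an explicit smoothness threshold, truncating the weights gives the minimax rate in interpolation norms, with no logarithmic loss. Below the threshold, the same algorithm is optimal among kernel expansions, but no kernel expansion is minimax optimal. There, clipping the predictions restores the minimax $L^2$ rate. We also improve the main theorem of Liu and Guo (2025) under its own hypotheses. Their estimator attains the rate known without covariate shift, up to a logarithm that we show to be necessary, and it does so on a larger range of smoothness. This proves their conjecture on the optimality threshold and answers their question on truncated weights.

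## 1 Introduction

A predictor is often trained on one population and used on another. Under *covariate shift*, the two populations have different input distributions but share the conditional law of the output. The usual correction is importance weighting [19], which multiplies each observation by the ratio of the target density to the source density. When this ratio is unbounded, a few observations carry much of the weight. This paper quantifies the resulting loss of accuracy for kernel methods.

Let $\mathcal X$ be a compact metric space. Let $P$ and $Q\ll P$ be the source and target input distributions, and let $w=dQ/dP$ be the density ratio, which we take as known. We observe $n$ independent pairs with $x_i\sim P$ and $y_i\sim\rho(\cdot\mid x_i)$. The goal is to estimate $f_\rho(x)=\int y\,d\rho(y\mid x)$ accurately under $Q$.

Let $K$ be a Mercer kernel with $K(x,x)\le\kappa^2$, where $\kappa\ge1$. Let $\mathcal H$ be its reproducing kernel Hilbert space, and write $K_x=K(\cdot,x)$. The integral operator $Lf=\int f(x)K_x\,dQ(x)$ acts on both $L^2(Q)$ and $\mathcal H$. For a truncation level $D\in[1,\infty]$, put $v=\min\{w,D\}$ and
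$$\widehat L=\frac1n\sum_{i=1}^n v(x_i)\,K_{x_i}\otimes K_{x_i},\qquad \widehat S^*\mathbf y=\frac1n\sum_{i=1}^n v(x_i)\,y_iK_{x_i}.$$
A spectral algorithm solves $\widehat Lf=\widehat S^*\mathbf y$ with a regularized inverse.

**Definition 1 (Filter functions).** Functions $g_\lambda:[0,\infty)\to[0,\infty)$, $0<\lambda\le1$, form a filter of qualification $\tau\ge1$ if there are constants $E,F$ such that, for all $t\geq 0$,
$$t^\theta g_\lambda(t)\le E\lambda^{\theta-1}\quad(0\le\theta\le1),\qquad t^\theta|1-tg_\lambda(t)|\le F\lambda^\theta\quad(0\le\theta\le\tau).$$

Ridge regression, gradient flow and spectral cutoff are examples. A filter given only on $[0,\kappa^2]$ extends to $[0,\infty)$ by setting $g_\lambda(t)=1/t$ for $t>\kappa^2$. The weighted spectral algorithm is
$$\widehat f_{\lambda,D}=g_\lambda(\widehat L)\,\widehat S^*\mathbf y .$$
The choice $D=\infty$ is ordinary importance weighting. For every $D$, the estimator is a *kernel expansion*, that is, an element of $\operatorname{span}\{K_{x_1},\dots,K_{x_n}\}$.

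Liu and Guo [13] analyzed this estimator in the misspecified case $f_\rho\notin\mathcal H$, assuming a Bernstein condition on all moments of $w$. We make three contributions.

1. Assuming one moment of $w$, we find the exact worst-case rate of weighted spectral algorithms and the exact smoothness threshold for their minimax optimality (Theorems 1 and 4).
2. Under the hypotheses of [13], we replace the polynomial cost of unbounded weights by a logarithmic one, which cannot be removed (Theorems 2 and 4).
3. We find the minimax rate below the threshold and attain it in $L^2(Q)$ by clipping (Theorems 3 and 4).

Section 2 states the assumptions and results. Section 3 compares them with earlier work. Section 4 contains the proofs, and the Appendix collects auxiliary lemmas.

## 2 Main Results

**Assumption 1 (Tail of the density ratio).** For some $W\ge1$, one of the following holds, where $q\in(0,\infty)$:
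$$(\mathrm M_q)\quad \int w^q\,dQ\le W^q,\qquad\qquad (\mathrm{SE})\quad\int e^{w/W}\,dQ\le2 .$$

Condition $(\mathrm M_1)$ is a bound on the $\chi^2$-divergence. For $q<1$, the weights may have infinite variance under $P$. By comparison, the condition used in [4, 8, 13] is
$$\Big(\int w^{p(m-1)}\,dQ\Big)^{1/p}\le\tfrac12\,m!\,L_0^{m-2}\sigma^2\quad\text{for all integers }m\ge2. \tag{1}$$
Its first instance, $m=2$, is $(\mathrm M_p)$. For every $p\in[1,\infty)$, the full condition is equivalent to (SE) by Lemma 2. For $p=\infty$, it says that $w$ is bounded.

Let $(t_j,e_j)$ be the eigenpairs of $L$ with $t_j>0$, in nonincreasing order, with $(e_j)$ orthonormal in $L^2(Q)$. The interpolation space $[\mathcal H]^\gamma$ has norm
$$\|f\|_\gamma^2=\sum_jt_j^{-\gamma}\langle f,e_j\rangle_Q^2 .$$
On the closed span of the $e_j$, which contains $\mathcal H$, the norm $\|\cdot\|_0$ is the $L^2(Q)$ norm $\|\cdot\|_Q$.

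**Assumption 2 (Source condition).** We have $|y|\le G$ and $f_\rho=L^ru_\rho$, with $r>0$ and $\|u_\rho\|_Q\le R$.

Bounded outputs are also used in the proofs of [13]. Whenever a filter is used, we assume $r\le\tau$.

**Assumption 3 (Eigenvalue decay).** We have $t_j\le C_0j^{-\beta}$ for some $\beta>1$. We write $b=1/\beta$.

Put $L_\lambda=L+\lambda I$. The pointwise effective dimension is
$$\mathcal N_x(\lambda)=\|L_\lambda^{-1/2}K_x\|_{\mathcal H}^2=\sum_j\frac{t_j}{t_j+\lambda}\,e_j(x)^2\qquad(Q\text{-a.e. }x).$$

**Assumption 4 (Embedding).** There are $\alpha\in[b,1]$ and $M\ge1$ such that $\mathcal N_x(\lambda)\le M^2\lambda^{-\alpha}$ for $Q$-a.e. $x$ and all $\lambda>0$.

This always holds with $\alpha=1$, and it holds with $\alpha=b$ if the eigenfunctions are uniformly bounded. Let $\alpha_0$ be the embedding index, the infimum of all $\alpha$ with $[\mathcal H]^\alpha\hookrightarrow L^\infty(Q)$. This embedding holds exactly when $\sum_jt_j^\alpha e_j^2$ is essentially bounded [6, Theorem 9]. Since $t/(t+\lambda)\le(t/\lambda)^\alpha$, Assumption 4 holds for every $\alpha\in(\alpha_0,1]$.

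Throughout, $\delta\in(0,1)$ and $\ell=\log(6/\delta)$. Constants, including those hidden in $\lesssim$, depend only on the fixed parameters, and never on $n$, $\delta$, $\lambda$ or $D$. Define
$$d=\frac\alpha q+b\Big(1-\frac1q\Big)_+,\qquad T=\alpha-b\Big(1-\frac1q\Big)_+,\qquad \Theta=\max\{2r,T\}+d .$$
Note that $T+d=\alpha+\alpha/q$.

**Theorem 1.** *Suppose that $(\mathrm M_q)$ and Assumptions 2–4 hold, and that $r\le1$ if $q<1$. Let $a=\alpha$ if $r\le1$, and $a=r$ otherwise. For a sufficiently large constant $C_1$, take*
$$\lambda=\begin{cases}n^{-1/\Theta},&2r>T,\\ (C_1\ell/n)^{1/\Theta},&2r\le T,\end{cases}\qquad D=W(4M^2\lambda^{-a})^{1/q}.$$
*There is a constant $C$ such that, for $n\ge(C\ell)^C$, with probability at least $1-\delta$,*
$$\|\widehat f_{\lambda,D}-f_\rho\|_\gamma\le C\lambda^{r-\gamma/2}\log\frac6\delta,\qquad0\le\gamma\le\min\{2r,1\}. \tag{2}$$

At fixed confidence, the rate is $n^{-(r-\gamma/2)/\Theta}$. Theorem 1 of [13] has $\max\{2r,\alpha\}+d$ in place of $\Theta$, with $q=p$ and $\alpha=\alpha_0+\epsilon$. Thus the single instance $m=2$ of (1) already gives an exponent at least as good. It is strictly better when $p>1$ and $2r<\alpha$. The full condition gives more, even without truncation.

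**Theorem 2.** *Suppose that (SE) and Assumptions 2–4 hold. Let $\bar n=n$ if $w$ is bounded or $\alpha=b$, and let $\bar n=n/\log n$ otherwise. Fix $\epsilon,\nu>0$ and take*
$$\lambda=\begin{cases}\bar n^{-1/(2r+b)},&2r>\alpha-b,\\ n^{-1/(\alpha+\epsilon)},&2r\le\alpha-b,\end{cases}\qquad D\in[n^\nu,\infty].$$
*Then, for $n\ge(C\ell)^C$, the bound (2) holds with probability at least $1-\delta$.*

Taking $\alpha$ close to $\alpha_0$ gives the following.

**Corollary 1.** *Suppose that (1) holds with $p\in[1,\infty]$, that Assumptions 2 and 3 hold, and that $\alpha_0<1$. Let $D=\infty$ or $D=n^\nu$. If $2r>\alpha_0-1/\beta$, then for $\lambda$ and $n$ as in Theorem 2, with probability at least $1-\delta$,*
$$\|\widehat f_{\lambda,D}-f_\rho\|_\gamma\lesssim\Big(\frac{\log n}n\Big)^{\frac{r-\gamma/2}{2r+1/\beta}}\log\frac6\delta .$$
*The factor $\log n$ is absent if $p=\infty$. If $2r\le\alpha_0-1/\beta$, the rate is $n^{-(r-\gamma/2)/(\alpha_0+\epsilon)}$ for any $\epsilon>0$.*

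For example, take $\beta=2$, $\alpha_0=3/4$, $r=1/4$ and $p=1$. Both theorems of [13] give the $L^2$ rate $n^{-1/6+\epsilon}$. Corollary 1 gives $(\log n/n)^{1/4}$.

Below the threshold $T$, a smaller exponent than $\Theta$ is attainable. Define
$$\Theta_*=2r+\max_{0\le u\le\min\{2r,\alpha\}}\Big(\min\{b,\alpha-u\}+\frac uq\Big). \tag{3}$$
Explicitly,
$$\Theta_*=\begin{cases}2r+b+2r/q,&2r\le\alpha-b,\\ 2r+b+(\alpha-b)/q,&2r>\alpha-b,\ q\ge1,\\ \alpha+2r/q,&\alpha-b<2r\le\alpha,\ q<1,\\ 2r+\alpha/q,&2r>\alpha,\ q<1.\end{cases} \tag{4}$$
We have $\Theta_*=\Theta$ if $2r\ge T$, and $\Theta_*\le 2r+d<\Theta$ if $2r<T$. Let $\pi_G$ denote pointwise clipping to $[-G,G]$.

**Theorem 3.** *Suppose that Assumptions 1–4 hold with $2r\le\alpha$, and let $n\ge3$. Take $\lambda=n^{-1/\Theta_*}$ under $(\mathrm M_q)$, and $\lambda=(\log n/n)^{1/(2r+b)}$ under (SE). Then*
$$\mathbb E\,\|\pi_G\widehat f_{\lambda,\infty}-f_\rho\|_Q^2\le C\lambda^{2r}.$$

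The next theorem shows that $\Theta$, $\Theta_*$ and the logarithm are sharp.

**Theorem 4.** *Fix $\beta>1$, $\alpha\in[b,1)$, $r,R,G,q>0$, $W\ge2$ and $0\le\gamma\le\min\{2r,1\}$. There are $\mathcal X$, $K$ and $Q$, independent of $n$, such that $t_j\asymp j^{-\beta}$, Assumption 4 holds, $\alpha_0=\alpha$, and the following statements are true for all large $n$. The estimator $\widehat f$ may use both $P$ and $Q$.*

*(a) For every $\widehat f$, there are $P$ satisfying $(\mathrm M_q)$ and $\rho$ satisfying Assumption 2 such that, with probability at least $1/7$,*
$$\|\widehat f-f_\rho\|_\gamma\ge c\,n^{-(r-\gamma/2)/\Theta_*}.$$

*(b) If $\alpha>b$, the same holds with (SE) in place of $(\mathrm M_q)$ and with the lower bound $c(\log n/n)^{(r-\gamma/2)/(2r+b)}$.*

*(c) If $\widehat f$ is always a kernel expansion, then (a) holds with $\Theta$ in place of $\Theta_*$.*

Hence, in the range of Theorem 1 and for $\alpha<1$ and $\gamma<2r$, weighted spectral algorithms are minimax optimal in the worst case over kernels **if and only if $2r\ge T$**. If $Q$ is known, the minimax rate is attained for all parameter values.

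**Corollary 2.** *Suppose that $(\mathrm M_q)$ and Assumptions 2–4 hold and that $Q$ is known. For all $r,q>0$ and $0\le\gamma\le\min\{2r,1\}$, some estimator satisfies $\|\widehat f-f_\rho\|_\gamma=O_{\mathbb P}(n^{-(r-\gamma/2)/\Theta_*})$, uniformly over the model.*

## 3 Related Work and Discussion

Without covariate shift, the rate $n^{-r/(2r+b)}$ for well-specified ridge regression is due to Caponnetto and De Vito [2]. The threshold $2r>\alpha-b$ for misspecified problems appears in [6, 18], and Zhang, Li and Lin [23] established it for general spectral algorithms. Steinwart, Hush and Scovel [21] used clipping to obtain optimal rates for misspecified ridge regression. Theorem 3 carries their idea to general filters and heavy-tailed weights.

Under covariate shift, Gizewski et al. [7] treated spectral algorithms with bounded weights. Minimax rates for Hölder classes, under other measures of shift, are given in [10, 22]. The closest works are the following.

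- **Liu and Guo [13]** obtained the thresholds $\alpha_0$ for ordinary weights and $1$ for truncated weights. They conjectured that $\alpha_0-b$ is attainable for bounded $w$, and asked whether truncated weights can reach $\alpha_0$. Corollary 1 gives $\alpha_0-b$ for both estimators and every $p$.
- **Gogolashvili et al. [8]** introduced condition (1) for ridge regression. **Fan, Guo and Shi [4]** used it for spectral algorithms with $r\ge1/2$ and came within $n^\epsilon$ of the unshifted rate. Theorems 2 and 4(b) identify the true cost when $\alpha>b$: the sample size $n$ becomes $n/\log n$.
- **Ma, Pathak and Wainwright [14]** analyzed truncated ridge regression for $q=1$, $r=1/2$ and uniformly bounded eigenfunctions. Feng et al. [5] extended this to other losses. Their rate is $n^{-1/(2+2b)}$ up to logarithms. For bounded outputs, Theorem 1 removes the logarithms. Theorem 4(a) shows that the eigenfunction hypothesis cannot simply be dropped, because the general rate is $n^{-1/(2+2\alpha)}$.
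- **Liu, Fan, Shi and Guo [12]** allow finitely many moments ($q>1$) and estimate $w$ from unlabeled data. They assume $r\ge1/2$ and approach the capacity-independent rate $n^{-r/(2r+1)}$.

**Table 1.** $L^2(Q)$ rates $n^{-r/\vartheta}$, ignoring logarithms and arbitrarily small losses in the exponent.

| Result | Density ratio | Smoothness | $\vartheta$ |
|---|---|---|---|
| [14], bounded eigenfunctions | $(\mathrm M_1)$ | $r=1/2$ | $1+b$ |
| [4], truncated weights | (1) | $r\ge1/2$ | $2r+b$ |
| [13, Theorem 1] | (1) | $r>0$ | $\max\{2r,\alpha_0\}+b+(\alpha_0-b)/p$ |
| [13, Theorem 2] | (1) | $r>0$ | $\max\{2r,1\}+b$ |
| Corollary 1 | (1) | $r>0$ | $\max\{2r+b,\alpha_0\}$ |
| Theorem 1 | $(\mathrm M_q)$ | $r>0$, with $r\le1$ if $q<1$ | $\Theta$ |
| Theorem 3 | $(\mathrm M_q)$ | $2r\le\alpha$ | $\Theta_*$ |

Several proof ideas are borrowed. The treatment of the filter residual and the Hölder step in Lemma 1 follow [8, 13]. The use of a one-sided covariance bound under weak moments is in the spirit of Oliveira [17]. Section 4.3 combines offset symmetrization [11] with leave-one-out leverage arguments, as in [3, 16].

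The results have some limits. The ratio $w$ is known, and the tuning depends on the model parameters. The lower bounds hold for a constructed kernel, with $P$ depending on $n$. In two cases we reach the minimax rate only by using $Q$: when $q<1$ and $r>1$, and when $2r<T$ and $\gamma>0$. We do not determine whether $Q$ is needed there.

## 4 Proof of Main Theorems

We write
$$\Lambda=M^2\lambda^{-\alpha},\qquad\phi_x=L_\lambda^{-1/2}K_x,\qquad\Sigma(A)=\int_A\phi_x\otimes\phi_x\,dQ,$$
$$\mathcal N=\int\mathcal N_x(\lambda)\,dQ,\qquad\mathcal N_D=\int\min\{w,D\}\,\mathcal N_x(\lambda)\,dQ .$$
Then
$$0\preceq\Sigma(A)\preceq\Sigma(\mathcal X)=I-\lambda L_\lambda^{-1},\qquad\operatorname{Tr}\Sigma(A)\le\Lambda\,Q(A),\qquad\operatorname{Tr}\Sigma(\mathcal X)=\mathcal N. \tag{5}$$
Lemma 1 bounds $\mathcal N$ and $\mathcal N_D$. A property valid $Q$-a.e. holds almost surely at each sample point with $w(x_i)>0$. The other sample points do not enter the weighted sums.

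### 4.1 Proof of Theorem 1

Write $f_\rho=\sum_jt_j^rc_je_j$ with $\sum_jc_j^2\le R^2$, and let $f_\lambda=\sum_{t_j\ge\lambda}t_j^rc_je_j\in\mathcal H$. The approximation error satisfies
$$\|f_\lambda-f_\rho\|_\gamma\le R\lambda^{r-\gamma/2}. \tag{6}$$
Let $h=\widehat f_{\lambda,D}-f_\lambda$ be the estimation error. Since $t^{1-\gamma}\le\lambda^{-\gamma}(t+\lambda)$,
$$\|h\|_\gamma\le\lambda^{-\gamma/2}\|L_\lambda^{1/2}h\|_{\mathcal H}. \tag{7}$$

Put $\widehat L_\lambda=\widehat L+\lambda I$ and $\|f\|_n^2=\frac1n\sum_iv(x_i)f(x_i)^2$. Let $\varepsilon_i=y_i-f_\rho(x_i)$ and $\Delta_i=f_\rho(x_i)-f_\lambda(x_i)$. Then
$$h=g_\lambda(\widehat L)\widehat S^*(\boldsymbol\varepsilon+\boldsymbol\Delta)-(I-\widehat Lg_\lambda(\widehat L))f_\lambda .$$
We have $\|\widehat L_\lambda g_\lambda(\widehat L)\|\le2E$. For $f\in\mathcal H$, the Cauchy–Schwarz inequality gives $\langle\widehat S^*\boldsymbol\Delta,f\rangle_{\mathcal H}\le\|f_\rho-f_\lambda\|_n\|\widehat L_\lambda^{1/2}f\|_{\mathcal H}$. Therefore
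$$\|\widehat L_\lambda^{1/2}h\|_{\mathcal H}\le2E(J_1+J_2)+J_3, \tag{8}$$
where
$$J_1=\|\widehat L_\lambda^{-1/2}\widehat S^*\boldsymbol\varepsilon\|_{\mathcal H},\qquad J_2=\|f_\rho-f_\lambda\|_n,\qquad J_3=\|\widehat L_\lambda^{1/2}(I-\widehat Lg_\lambda(\widehat L))f_\lambda\|_{\mathcal H}.$$

We first compare $\widehat L_\lambda$ with $L_\lambda$. Splitting $w$ into dyadic ranges avoids a factor $\log n$, because the ranges with large weights have small trace.

**Proposition 1.** *Suppose that $(\mathrm M_q)$ and Assumption 4 hold, and let $D_0=W(4\Lambda)^{1/q}$. There is $c_q\in(0,1]$ such that, if $D\ge D_0$ and $D_0\Lambda\ell\le c_qn$, then $L_\lambda\preceq2\widehat L_\lambda$ with probability at least $1-\delta/6$.*

*Proof.* For $k\ge0$, let $S_k=\{2^{-k-1}D_0<w\le2^{-k}D_0\}$ and $U_k=2^{-k}D_0\Lambda$. By Markov's inequality and (5),
$$\operatorname{Tr}\Sigma(w>D_0)\le\tfrac14,\qquad\operatorname{Tr}\Sigma(S_k)\le2^{(k+1)q}.$$
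For $x\sim P$, the operator $Y_k(x)=w(x)\mathbf 1_{S_k}(x)\,\phi_x\otimes\phi_x$ satisfies $0\preceq Y_k\preceq U_kI$ and $\mathbb EY_k=\Sigma(S_k)$. So $X=\Sigma(S_k)-Y_k$ is centered, with $X\preceq U_kI$ and $\mathbb EX^2\preceq U_k\Sigma(S_k)$.

Apply Lemma 4 with $U=V=U_k$, $N=2^{(k+1)q}$ and $t=\ell_k:=2\ell+2(k+1)(q+1)\log2$. Outside an event of probability $2^{-k-1}e^{-\ell}$,
$$\Sigma(S_k)-\frac1n\sum_iY_k(x_i)\preceq\Big(\sqrt{\frac{2U_k\ell_k}n}+\frac{U_k\ell_k}{3n}\Big)I .$$
The exceptional probabilities sum to $\delta/6$. The scalars on the right sum to at most $C_q(\sqrt{c_q}+c_q)$, where $C_q$ depends only on $q$. This is at most $1/4$ if $c_q$ is small. Since $v\ge w\mathbf 1_{\{w\le D_0\}}$,
$$L_\lambda^{-1/2}\widehat L_\lambda L_\lambda^{-1/2}\succeq\lambda L_\lambda^{-1}+\Sigma(w\le D_0)-\tfrac14I=\tfrac34I-\Sigma(w>D_0)\succeq\tfrac12I.\qquad\square$$

**Proposition 2.** *Suppose that $(\mathrm M_q)$ and Assumptions 2 and 4 hold. Let $\lambda\le1$ and $D<\infty$ satisfy:*

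- *(R1) $D\ge D_0$ and $D\Lambda\ell\le c_qn$;*
- *(R2) $1+\mathcal N_D\lesssim n\lambda^{2r}$ and $D\lesssim n\lambda^{r+\alpha/2}$;*
- *(R3) if $r>1$, then $q\ge1$ and $Q(w>D)\lesssim\lambda^r$.*

*Then (2) holds with probability at least $1-5\delta/6$.*

*Proof.* We intersect the event of Proposition 1 with at most four further events, each failing with probability at most $\delta/6$. By (6)–(8), it suffices to show that $J_1,J_2,J_3\lesssim\ell\lambda^r$.

**The term $J_1$.** We have $J_1\le\sqrt2\,\|\frac1n\sum_i\xi_i\|_{\mathcal H}$, where $\xi_i=v(x_i)\varepsilon_i\phi_{x_i}$. These vectors are centered, with $\|\xi_i\|\le2GD\Lambda^{1/2}$ and $\mathbb E\|\xi_i\|^2\le G^2\mathcal N_D$. Lemma 3 and (R2) give
$$J_1\lesssim\frac{D\Lambda^{1/2}\ell}n+\sqrt{\frac{\mathcal N_D\,\ell}n}\lesssim\ell\lambda^r .$$

**The term $J_2$.** For a fixed $f\in L^\infty(Q)$, apply Lemma 3 to $vf^2$. Its mean is at most $\|f\|_Q^2$, and its second moment is at most $D\|f\|_\infty^2\|f\|_Q^2$. Using (R1), we obtain
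$$\|f\|_n^2\lesssim\|f\|_Q^2+\frac{D\ell}n\|f\|_\infty^2\lesssim\|f\|_Q^2+\lambda^\alpha\|f\|_\infty^2. \tag{9}$$
Assumption 4 gives $\sum_{t_j\ge\mu}e_j(x)^2\le2M^2\mu^{-\alpha}$ for every $\mu>0$. Group the eigenvalues into intervals $[e^k\mu,e^{k+1}\mu)$ and apply the Cauchy–Schwarz inequality. This gives
$$\Big\|\sum_{\mu\le t_j<\mu'}t_j^rc_je_j\Big\|_\infty^2\le2e^{2r}R^2M^2\sum_{k\ge0:\ e^k\mu<\mu'}(e^k\mu)^{2r-\alpha}. \tag{10}$$

If $2r<\alpha$, take $\mu=\lambda$ and $\mu'=\infty$. Since $|f_\rho|\le G$, we get $\|f_\rho-f_\lambda\|_\infty^2\lesssim\lambda^{2r-\alpha}$. Then (6) and (9) give $J_2\lesssim\lambda^r$.

If $2r\ge\alpha$, take $\mu=\lambda e^{-\ell/(2r)}$ and $\mu'=\lambda$. Then (10) gives $\|f_\mu-f_\lambda\|_\infty^2\lesssim\ell\lambda^{2r-\alpha}$, so $\|f_\mu-f_\lambda\|_n^2\lesssim\ell\lambda^{2r}$ by (9). Moreover, $\mathbb E\|f_\rho-f_\mu\|_n^2\le R^2\lambda^{2r}e^{-\ell}$. By Markov's inequality, $\|f_\rho-f_\mu\|_n\le R\lambda^r$ with probability at least $1-\delta/6$. Hence $J_2\lesssim\ell\lambda^r$.

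**The term $J_3$.** Definition 1 gives $(t+\lambda)^\theta|1-tg_\lambda(t)|\le2F\lambda^\theta$ for $0\le\theta\le1$. If $r\le1/2$, then $\|f_\lambda\|_{\mathcal H}\le R\lambda^{r-1/2}$. So, for every sample and every $D\le\infty$,
$$J_3\le2FR\lambda^r. \tag{11}$$

If $r>1/2$, then $f_\lambda=L^{r-1/2}u_\lambda$ with $\|u_\lambda\|_{\mathcal H}\le R$. For $r\le1$, the bound $L\preceq2\widehat L_\lambda$ and the operator monotonicity of $t^{2r-1}$ give $\|\widehat L_\lambda^{-(r-1/2)}L^{r-1/2}\|\le\sqrt2$. Hence $J_3\le2\sqrt2FR\lambda^r$.

For $r>1$, adding and subtracting $\widehat L^{r-1/2}$ gives
$$J_3\le2FR\big(\lambda^r+\lambda^{1/2}\|L^{r-1/2}-\widehat L^{r-1/2}\|\big).$$
Now $\|L-\mathbb E\widehat L\|_{\rm HS}\le\kappa^2Q(w>D)$, and $\int v^2\,dP\le\int w\,dQ\le W$ because $q\ge1$. By Lemma 3 and (R1)–(R3),
$$\|L-\widehat L\|_{\rm HS}\lesssim Q(w>D)+\frac{D\ell}n+\sqrt{\frac\ell n}\lesssim\min\{1,\ell\lambda^r\}.$$
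In particular, $\|\widehat L\|\lesssim1$. Lemma 5 then gives
$$\|L^{r-1/2}-\widehat L^{r-1/2}\|\lesssim(\ell\lambda^r)^{\min\{r-1/2,\,1\}}\le\ell\lambda^{r-1/2}.$$
Thus $J_3\lesssim\ell\lambda^r$ in all cases. $\square$

**Proof of Theorem 1.** We check (R1)–(R3). For both choices of $\lambda$, we have $1\le\lambda^{-\Theta}\le n$.

For (R1), note that $D\ge D_0$ because $a\ge\alpha$, and that $D\Lambda\asymp\lambda^{-\alpha-a/q}$.

- If $2r\le T$, then $\alpha+a/q=\Theta$, and (R1) holds for large $C_1$.
- If $2r>T$, then $\alpha+a/q<\Theta$. Indeed, the left side equals $T+d$ when $r\le1$, and it is less than $2r$ when $r>1$. So (R1) holds for $n\ge(C\ell)^C$.

For (R2), Lemma 1(ii) and (iii) give $1+\mathcal N_D\lesssim\lambda^{-d}\le n\lambda^{2r}$. It remains to show that $a/q+r+\alpha/2\le\Theta$.

- If $r\le1$, the left side is the average of $\alpha+\alpha/q$ and $2r+\alpha/q$. Both are at most $\Theta$.
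- If $r>1$, then $q\ge1$ and $\alpha(1/2-1/q)\le r(1-1/q)$. So the left side is at most $2r+\alpha/q\le\Theta$.

Finally, Markov's inequality gives $Q(w>D)\le\lambda^a$, which proves (R3). $\square$

### 4.2 Proof of Theorem 2

Let $\vartheta=2r+b$ if $2r>\alpha-b$, and $\vartheta=\alpha+\epsilon$ otherwise. Then $\vartheta>\max\{2r,\alpha\}$ and $\lambda^{-\vartheta}\le n$. Choose $\eta\in(0,\nu]$ with $\max\{2r,\alpha\}/\vartheta\le1-2\eta$, and set $q=2/\eta$. Condition (SE) implies $(\mathrm M_q)$ with another constant.

We apply Proposition 2 at the auxiliary level $D'=n^\eta$. We have
$$D_0\lesssim n^{\eta/2},\qquad D'\Lambda\lesssim n^{1-\eta},\qquad D'\lambda^{-r-\alpha/2}\le n^{1-\eta},\qquad Q(w>D')\le2e^{-n^\eta/W}.$$
Also, $n\lambda^{2r}=(n/\bar n)\lambda^{-b}$ in the first case, and $n\lambda^{2r}\ge\lambda^{-b-\epsilon}$ in the second. Thus $1+\mathcal N_{D'}\lesssim n\lambda^{2r}$. This follows from Lemma 1(iv), or from $\mathcal N_{D'}\le\|w\|_\infty\mathcal N$ when $w$ is bounded. Hence (R1)–(R3) hold for $n\ge(C\ell)^C$.

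For such $n$, the probability that some $w(x_i)$ exceeds $D'$ is at most $nP(w>D')\le nQ(w>D')\le\delta/6$. Outside this event, $\widehat f_{\lambda,D}=\widehat f_{\lambda,D'}$ for every $D\ge D'$. $\square$

### 4.3 Proof of Theorem 3 and Corollary 2

Below the threshold, the comparison $L_\lambda\preceq2\widehat L_\lambda$ may fail. We work with leverage scores instead. Write $w_i=w(x_i)$. For $i\le k\le n$, define
$$A_k=\lambda I+\frac1n\sum_{j\le k}w_jK_{x_j}\otimes K_{x_j},\qquad z_{i,k}=\frac{w_i}n\langle A_k^{-1}K_{x_i},K_{x_i}\rangle_{\mathcal H}\in[0,1],\qquad V_k=\mathbb E[w_kz_{k,k}].$$
The estimator uses untruncated weights, so $A_n=\widehat L_\lambda$.

**Proposition 3.** *Under Assumption 2 with $r\le1/2$, for any $Q\ll P$,*
$$\mathbb E\|\pi_G\widehat f_{\lambda,\infty}-f_\rho\|_Q^2\lesssim\lambda^{2r}+V_n+V_{\lfloor n/2\rfloor+1}.$$

*Proof.* Conditioning on the inputs gives $\mathbb EJ_1^2\le G^2V_n$. Also $\mathbb EJ_2^2\le R^2\lambda^{2r}$. By (8) and (11),
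$$\mathbb E\langle A_nh,h\rangle\lesssim\lambda^{2r}+V_n. \tag{12}$$
Let $\Phi(t)=\min\{t^2,4G^2\}$, which is $4G$-Lipschitz. Pointwise,
$$(\pi_G\widehat f_{\lambda,\infty}-f_\rho)^2\le2\Phi(h)+2(f_\lambda-f_\rho)^2. \tag{13}$$

It remains to bound $\int\Phi(h)\,dQ$. Put $k=\lfloor n/2\rfloor$ and $m=n-k$, and condition on $x_1,\dots,x_k$. Define
$$s(x)=\frac{w(x)}n\langle A_k^{-1}K_x,K_x\rangle,\qquad\widetilde w=w\mathbf 1_{\{s\le1\}},$$
$$\Xi=\sup_{f\in\mathcal H}\Big\{\int\widetilde w\,\Phi(f)\,dP-\frac1m\sum_{i>k}\widetilde w(x_i)\Phi(f(x_i))-\langle A_kf,f\rangle\Big\}.$$
Since $m\ge n/2$ and $\Phi(t)\le t^2$,
$$\int\Phi(h)\,dQ\le4G^2Q(s>1)+\Xi+2\langle A_nh,h\rangle. \tag{14}$$

Let $\sigma_i$ be independent random signs. Symmetrization with a ghost sample, followed by Lemma 6, gives the conditional bound
$$\begin{aligned}\mathbb E\,\Xi&\le\mathbb E\sup_f\Big\{\frac2m\sum_{i>k}\sigma_i\widetilde w(x_i)\Phi(f(x_i))-\langle A_kf,f\rangle\Big\}\\&\le\mathbb E\sup_f\Big\{\frac{8G}m\sum_{i>k}\sigma_i\widetilde w(x_i)f(x_i)-\langle A_kf,f\rangle\Big\}\\&=\frac{16G^2}{m^2}\,\mathbb E\Big\|A_k^{-1/2}\sum_{i>k}\sigma_i\widetilde w(x_i)K_{x_i}\Big\|_{\mathcal H}^2=\frac{16G^2n}m\int_{\{s\le1\}}s\,dQ .\end{aligned}$$
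So the first two terms on the right of (14) have total expectation at most
$$32G^2\,\mathbb E\int\min\{s,1\}\,dQ\le64G^2\,\mathbb E\int\frac s{1+s}\,dQ=64G^2V_{k+1}.$$
The equality uses the Sherman–Morrison identity $z_{k+1,k+1}=s(x_{k+1})/(1+s(x_{k+1}))$. Combining (6) and (12)–(14) finishes the proof. $\square$

We bound $V_k$ by counting the directions in which the empirical operator is too small.

**Proposition 4.** *Suppose that Assumption 4 holds. For any $D\in(0,\infty)$, put $\omega=Q(w>D)+\mathcal N_D/n$. Then, for $n/2\le k\le n$,*
$$V_k\lesssim\omega+\frac Dn\min\{\mathcal N,\Lambda\omega\}.$$

*Proof.* Let $\bar w_i=w_i\mathbf 1_{\{w_i\le D\}}$, and define
$$B=\lambda L_\lambda^{-1}+\frac1n\sum_{i\le k}\bar w_i\,\phi_{x_i}\otimes\phi_{x_i},\qquad Z=\frac1n\sum_{i\le k}\bar w_i^2\,\phi_{x_i}\otimes\phi_{x_i}.$$
Then $B$ is invertible, $B\preceq L_\lambda^{-1/2}A_kL_\lambda^{-1/2}$, $Z\preceq DB$ and $\mathbb E\operatorname{Tr}Z\le\mathcal N_D$. By exchangeability and $z_{i,k}\le1$,
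$$V_k=\frac1k\,\mathbb E\sum_{i\le k}w_iz_{i,k}\le Q(w>D)+\frac2n\,\mathbb E\operatorname{Tr}(B^{-1}Z).$$
Let $\Pi$ be the spectral projection of $B$ onto $[0,1/4]$. On its range we use $B^{-1/2}ZB^{-1/2}\preceq DI$. On the orthogonal complement we use $B^{-1}\preceq4I$. This gives
$$\operatorname{Tr}(B^{-1}Z)\le D\operatorname{rank}\Pi+4\operatorname{Tr}Z .$$
It therefore suffices to show that $\mathbb E\operatorname{rank}\Pi\lesssim\min\{\mathcal N,\Lambda\omega\}$.

Let $f$ be a unit vector in the range of $\Pi$. Since $B\succeq I-\Sigma(\mathcal X)$, we have $\langle\Sigma(\mathcal X)f,f\rangle\ge3/4$. Summing over an orthonormal basis of the range gives $\operatorname{rank}\Pi\le\frac43\mathcal N$.

Next, $k\ge n/2$ implies $\mathbb EB\succeq\frac12(I-\Sigma(w>D))$. Hence either $\langle\Sigma(w>D)f,f\rangle\ge1/4$ or $\langle(\mathbb EB-B)f,f\rangle\ge1/8$. Summing again gives
$$\operatorname{rank}\Pi\le4\operatorname{Tr}\Sigma(w>D)+64\|B-\mathbb EB\|_{\rm HS}^2 .$$
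By (5), the trace is at most $\Lambda Q(w>D)$. By independence,
$$\mathbb E\|B-\mathbb EB\|_{\rm HS}^2\le\frac1n\int_{\{w\le D\}}w\,\mathcal N_x(\lambda)^2\,dQ\le\frac{\Lambda\mathcal N_D}n .$$
Thus $\mathbb E\operatorname{rank}\Pi\le64\Lambda\omega$. $\square$

**Proof of Theorem 3.** Under $(\mathrm M_q)$, apply Proposition 4 with $D=\lambda^{-2r/q}$. Then $Q(w>D)\lesssim\lambda^{2r}$. Since $2r\le\alpha$, one of the first three cases of (4) applies. In these cases, parts (i), (ii) and (iii) of Lemma 1 respectively give
$$\mathcal N_D\lesssim\lambda^{2r-\Theta_*}=n\lambda^{2r}.$$
Hence $\omega\lesssim\lambda^{2r}$. Taking $u=2r$ in (3), we also get
$$D\min\{\mathcal N,\Lambda\omega\}\lesssim\lambda^{-2r/q-\min\{b,\,\alpha-2r\}}\le\lambda^{2r-\Theta_*}=n\lambda^{2r}.$$
So $V_k\lesssim\lambda^{2r}$.

Under (SE), take $D=W\log n$. Then $Q(w>D)\le2/n$ and $\mathcal N_D\le D\mathcal N\lesssim\lambda^{-b}\log n=n\lambda^{2r}$. Again $V_k\lesssim\lambda^{2r}$. In both cases, Proposition 3 completes the proof. $\square$

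**Proof of Corollary 2.** If $2r\le\alpha$, let $\widehat f$ be the $L^2(Q)$ projection of $\pi_G\widehat f_{\lambda,\infty}$ onto $\operatorname{span}\{e_j:t_j\ge\lambda\}$. Then
$$\|\widehat f-f_\lambda\|_\gamma\le\lambda^{-\gamma/2}\|\pi_G\widehat f_{\lambda,\infty}-f_\rho\|_Q,$$
and Theorem 3 and (6) apply. If $\alpha<2r\le2$, use Theorem 1.

If $r>1$, use the Mercer kernel $\langle L^{r-1}K_x,K_{x'}\rangle_{\mathcal H}$, whose eigenpairs are $(t_j^r,e_j)$. Since $t^r/(t^r+\lambda)\le2t/(t+\lambda^{1/r})$, it satisfies our assumptions with $(r,b,\alpha,\gamma)$ replaced by $(1,b/r,\alpha/r,\gamma/r)$. Theorem 1 gives the exponent
$$\frac{1-\gamma/(2r)}{2+d/r}=\frac{r-\gamma/2}{\Theta_*}.\qquad\square$$

### 4.4 Proof of Theorem 4

**The kernel.** Let $\mathcal X=(\{-1,1\}^{\mathbb N})^3$, with points $x=(\xi,\eta,\zeta)$, and let $Q$ be the uniform product measure. Put $\alpha'=\min\{\alpha,2r+b\}$. For $k\ge1$, set
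$$\theta_k=2^{-k\beta},\qquad i_k=\lceil\alpha'\beta k\rceil,\qquad i_k'=\lceil\alpha\beta k\rceil .$$
Both integer sequences are strictly increasing, and $i_k'\ge i_k\ge k$. Choose $2^k$ distinct cylinders $I_{k,j}$, each fixing $\xi_1,\dots,\xi_{i_k}$. Define
$$H_{k,j}=2^{i_k/2}\,\xi_{i_k+1}\mathbf 1_{I_{k,j}},\qquad\chi_k=2^{i_k'/2}\,\zeta_{i_k'+1}\mathbf 1_{\{\zeta_1=\dots=\zeta_{i_k'}=1\}},\qquad e_k^\pm=\frac{\eta_k\pm\chi_k}{\sqrt2}.$$
The functions $H_{k,j}$ and $e_k^\pm$ are continuous and orthonormal. Let
$$K=\sum_{k\ge1}\theta_k\Big(\sum_{j\le2^k}H_{k,j}\otimes H_{k,j}+e_k^+\otimes e_k^++\tfrac13\,e_k^-\otimes e_k^-\Big).$$

The squares of the level-$k$ functions sum to at most $2^{i_k}+1+2^{i_k'}\le5\theta_k^{-\alpha}$. As $\alpha<1$, the series converges uniformly, so $K$ is a Mercer kernel. Level $k$ has $2^k+2$ eigenvalues of order $2^{-k\beta}$, so $t_j\asymp j^{-\beta}$. Moreover,
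$$\mathcal N_x(\lambda)\le5\sum_k\theta_k^{-\alpha}\min\{1,\theta_k/\lambda\}\lesssim\lambda^{-\alpha}.$$
For $s>\alpha$, the sum $\sum_jt_j^se_j^2$ is bounded. For $s<\alpha$, we have $\|\chi_k\|_\infty/\|\chi_k\|_s\gtrsim\theta_k^{(s-\alpha)/2}\to\infty$. Hence $\alpha_0=\alpha$.

**The source distribution.** Let $A$ have mass $\mu=Q(A)\in(0,1/2]$, and let $D\ge1$. Define $P$ by setting $w=D$ on $A$ and $w=(1-\mu)/(1-\mu/D)\le1$ elsewhere. Then:

- $(\mathrm M_q)$ holds for $D=\max\{1,((W^q-1)/\mu)^{1/q}\}\gtrsim\mu^{-1/q}$.
- (SE) holds for $D=\max\{1,W\log(1/(3\mu))\}$, because $e^{1/2}+1/3<2$.

**The outputs.** Let $y\in\{-G,G\}$ have conditional mean $f(x)$, where $|f|\le G/2$. Bounding the Kullback–Leibler divergence of each conditional law by its $\chi^2$-divergence, the laws of the sample under $f$ and $f'$ satisfy
$$\mathrm{KL}\le\frac{4n}{3G^2}\int(f-f')^2\,dP. \tag{15}$$

**Proof of (a).** We use Assouad's method. Put $u=\alpha'-b$ if $q\ge1$, and $u=\min\{2r,\alpha\}$ if $q<1$. Checking the cases of (4) gives
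$$\alpha'-b\le u\le\min\{2r,\alpha'\},\qquad\Theta_*=2r+\alpha'-u+u/q .$$
Choose $k$ with $\theta:=\theta_k\asymp n^{-1/\Theta_*}$, and let $m=\lceil\theta^{u-\alpha'}/2\rceil$. Then $m\asymp\theta^{u-\alpha'}$ and $m\le2^{k-1}$. The set $A=\bigcup_{j\le m}I_{k,j}$ has mass $\mu\le1/2$ with $\mu\asymp\theta^u$. Take the corresponding $P$. For $\sigma\in\{-1,1\}^m$, set
$$f_\sigma=c_0\theta^rm^{-1/2}\sum_{j\le m}\sigma_jH_{k,j}.$$
Then $\|L^{-r}f_\sigma\|_Q=c_0$ and $\|f_\sigma\|_\infty^2=c_0^2\theta^{2r}/\mu\lesssim c_0^2$. So, for a small constant $c_0$, Assumption 2 holds and $|f_\sigma|\le G/2$.

If two sign vectors differ in one coordinate, (15) gives
$$\mathrm{KL}\lesssim\frac{c_0^2\,n\theta^{2r}}{mD}\lesssim c_0^2\,n\theta^{\Theta_*}. \tag{16}$$
This is at most $1/2$ for small $c_0$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Draw $\sigma$ uniformly. Each test $\operatorname{sign}\langle\widehat f,H_{k,j}\rangle_Q$ misses $\sigma_j$ with probability at least $1/4$. The number of misses is at most $m$ and has mean at least $m/4$. So it is at least $m/8$ with probability at least $1/7$. Each miss contributes at least $c_0^2\theta^{2r-\gamma}/m$ to $\|\widehat f-f_\sigma\|_\gamma^2$. Hence, for some $\sigma$, we have $\|\widehat f-f_\sigma\|_\gamma\ge c_0\theta^{r-\gamma/2}/\sqrt8$ with probability at least $1/7$.

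**Proof of (b).** Repeat the argument with $u=\alpha'-b>0$, with $\theta\asymp(\log n/n)^{1/(2r+b)}$, and with the choice of $D$ for (SE). Now $m\asymp\theta^{-b}$ and $D\gtrsim\log n$. The middle expression in (16) is therefore again $O(c_0^2)$, and the rest is unchanged.

**Proof of (c).** If $2r\ge T$, then $\Theta=\Theta_*$ and (a) applies. Otherwise $\Theta=\alpha+\alpha/q$. Take $A=\{\chi_k\ne0\}$, whose mass is $\mu\le\min\{\theta_k^\alpha,1/2\}$. Then $P(A)=\mu/D\lesssim\theta_k^\Theta$. We can therefore choose $k$ with $\theta:=\theta_k\asymp n^{-1/\Theta}$ and $nP(A)\le1/2$.

Let $f_\rho=c_0\theta^r\eta_k$. It satisfies $\|L^{-r}f_\rho\|_Q\le3^rc_0$ and $|f_\rho|\le c_0$, so it is admissible for small $c_0$.

With probability at least $1/2$, no sample point lies in $A$. For $x\notin A$, we have $e_k^+(x)=e_k^-(x)$, and so
$$\langle K_x,e_k^+-3e_k^-\rangle_Q=\theta e_k^+(x)-\theta e_k^-(x)=0 .$$
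On this event, every kernel expansion is orthogonal to $e_k^+-3e_k^-$. But $|\langle f_\rho,e_k^+-3e_k^-\rangle_Q|=\sqrt2\,c_0\theta^r$. The component of $\widehat f-f_\rho$ in $\operatorname{span}\{e_k^+,e_k^-\}$ thus has $L^2(Q)$ norm at least $c_0\theta^r/\sqrt5$. Both eigenvalues on this span are at most $\theta$, so
$$\|\widehat f-f_\rho\|_\gamma\ge c_0\theta^{r-\gamma/2}/\sqrt5.\qquad\square$$

## A Appendix

The first lemma bounds the weighted effective dimension.

**Lemma 1.** *Suppose that Assumptions 3 and 4 hold and that $\lambda\le1$. Then:*

- *(i) $\mathcal N\lesssim\lambda^{-b}$ and $\mathcal N_D\le D\mathcal N$.*
- *(ii) Under $(\mathrm M_q)$ with $q\ge1$, $\mathcal N_D\le W\Lambda^{1/q}\mathcal N^{1-1/q}\lesssim\lambda^{-d}$.*
- *(iii) Under $(\mathrm M_q)$ with $q<1$, $\mathcal N_D\le W^qD^{1-q}\Lambda$.*
- *(iv) Under (SE), $\mathcal N_D\lesssim\lambda^{-b}\big(1+(\alpha-b)\log(1/\lambda)\big)$.*

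*Proof.* For (i), $\mathcal N\le\int_0^\infty C_0/(C_0+\lambda z^\beta)\,dz\lesssim\lambda^{-b}$, and the second bound is immediate. Part (ii) follows from Hölder's inequality and $\mathcal N_x(\lambda)\le\Lambda$. Part (iii) follows from $\min\{w,D\}\le w^qD^{1-q}$.

For (iv), the inequality $w\le t+We^{(w-t)/W}$ gives $\mathcal N_D\le t\mathcal N+2W\Lambda e^{-t/W}$ for all $t\ge0$. Take $t=W(\alpha-b)\log(1/\lambda)$. $\square$

**Lemma 2.** *For each $p\in[1,\infty)$, condition (1) holds for some $L_0,\sigma$ if and only if (SE) holds for some $W$.*

*Proof.* By Jensen's inequality, (1) gives $\int w^k\,dQ\le\frac12(k+1)!\,L_0^{k-1}\sigma^2$ for $k\ge1$. So, for large $W$,
$$\int e^{w/W}dQ\le1+\frac{\sigma^2}{2L_0}\sum_{k\ge1}(k+1)(L_0/W)^k\le2 .$$
Conversely, $w^{pk}\le(pkW/e)^{pk}e^{w/W}$. Thus (SE) gives $(\int w^{pk}dQ)^{1/p}\le2\,k!\,(pW)^k$. This implies (1) with $L_0=pW$ and $\sigma^2=2pW$. $\square$

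We use two concentration inequalities.

**Lemma 3** ([20, Lemma 2]). *Let $\xi_i$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|\le U$. With probability at least $1-\delta$,*
$$\Big\|\frac1n\sum_i\xi_i-\mathbb E\xi_1\Big\|\le\frac{2U\log(2/\delta)}n+\sqrt{\frac{2\,\mathbb E\|\xi_1\|^2\log(2/\delta)}n}.$$

**Lemma 4** ([9, Theorem 4]). *Let $X_i$ be i.i.d. centered self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. Suppose that $X_i\preceq UI$, $\|\mathbb EX_i^2\|\le V$ and $\operatorname{Tr}\mathbb EX_i^2\le VN$. For $t\ge2.6$, with probability at least $1-Ne^{-t/2}$,*
$$\frac1n\sum_iX_i\preceq\Big(\sqrt{\frac{2Vt}n}+\frac{Ut}{3n}\Big)I .$$

In [9] this is stated for matrices, with failure probability $Nt/(e^t-t-1)\le Ne^{-t/2}$. To pass to operators, apply it to $\Pi X_i\Pi$ for finite-rank projections $\Pi\uparrow I$. The hypotheses persist because $(\Pi X\Pi)^2\preceq\Pi X^2\Pi$, and the exceptional events increase with $\Pi$.

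**Lemma 5.** *Let $A,B$ be positive Hilbert–Schmidt operators of norm at most $U$. Then $\|A^s-B^s\|\le\|A-B\|^s$ for $0<s\le1$, and $\|A^s-B^s\|_{\rm HS}\le sU^{s-1}\|A-B\|_{\rm HS}$ for $s>1$.*

*Proof.* The first bound is [1, Theorem X.1.1], extended by finite-rank approximation. For the second, take orthonormal eigenbases with $Af_i=a_if_i$ and $Bf_j'=b_jf_j'$. Then $\langle f_i,(A^s-B^s)f_j'\rangle=(a_i^s-b_j^s)\langle f_i,f_j'\rangle$. Apply $|a_i^s-b_j^s|\le sU^{s-1}|a_i-b_j|$ and sum the squares. $\square$

The last lemma is the contraction inequality with an additive term.

**Lemma 6** ([15]). *Let $\psi_0,\psi_i,\psi_i'$ be real functions on a set, with $|\psi_i(f)-\psi_i(f')|\le|\psi_i'(f)-\psi_i'(f')|$ for all $f,f'$ and $1\le i\le m$. For independent random signs $\sigma_i$,*
$$\mathbb E\sup_f\Big\{\psi_0(f)+\sum_i\sigma_i\psi_i(f)\Big\}\le\mathbb E\sup_f\Big\{\psi_0(f)+\sum_i\sigma_i\psi_i'(f)\Big\}.$$

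*Proof.* For $m=1$, the left side equals
$$\tfrac12\sup_{f,f'}\big\{\psi_0(f)+\psi_0(f')+|\psi_1(f)-\psi_1(f')|\big\}.$$
This does not decrease when $\psi_1$ is replaced by $\psi_1'$. For general $m$, replace one function at a time, conditioning on the other signs. $\square$
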